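# The exact critical penalty of the high dimensional BIC and a phase transition at log p ≍ n^{2/3}

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high dimensional Bayesian Information Criterion charges $2\gamma\log p$ per predictor and is known to be selection consistent for $\gamma>1$. We ask what happens at $\gamma=1$. For Gaussian designs with well-conditioned covariance, and searches over models of size $o(n/\log p)$, we determine the smallest penalty that prevents overfitting. It is found up to a bounded error in general, and with its limit law or up to a vanishing error when $\log p\gg\sqrt n$. The choice $\gamma=1$ has a sharp transition at $\log p=\{\pi/(4e^2)\}^{1/3}n^{2/3}$. Below this level it is consistent. Above it, a search admitting more than logarithmically many extra predictors fails with probability tending to one, although no single predictor or pair improves on the true model. The constant comes from the volume of the permutohedron. We also obtain the limit law of the maximum spurious multiple correlation for $\sqrt n\ll\log p\ll n$.

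*Keywords:* Bayesian information criterion; Phase transition; Risk inflation criterion; Spurious correlation; Variable selection

## 1. Introduction

When the number $p$ of predictors is exponential in a power of the sample size $n$, some irrelevant predictors fit the noise remarkably well. An information criterion must charge enough to exclude them, while any excess costs power. The smallest sufficient charge is therefore a basic quantity in high dimensional variable selection.

Chen and Chen [5] extended the BIC to polynomially growing $p$. For ultra-high dimensions, Wang and Zhu [15] introduced the criterion $\mathrm{HBIC}_\gamma$, with penalty $2\gamma\log p$ per predictor. They proved its consistency for $\gamma>1$ under Gaussian designs, over models of size $o(n/\log p)$. The boundary $\gamma=1$ is the penalty of the risk inflation criterion of Foster and George [8]. Wang and Zhu regarded $\gamma>1$ as necessary, and suggested that $\mathrm{EBIC}_1$, with penalty $2\log p+\log n$, may also fail in ultra-high dimensions.

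Many sufficient conditions are available for related criteria [7,10,11,14]. Closest to the boundary are the penalty $2\log p+2\log\log p$ of Zhang and Shen [17] and the result of Szulc [13] for $2\log p+\log n$, whose assumptions force $\log p=o(\sqrt n\log n)$. Minimal penalties for prediction risk, a different goal, are studied in [1,2]. A union bound cannot decide the case $\gamma=1$, because the expected number of triples of irrelevant predictors that improve $\mathrm{HBIC}_1$ always diverges.

The question is closely tied to spurious correlation. Limit laws for the largest single correlation are known in all growth regimes [4,16]. For the best $s\ge2$ predictors, Fan, Shao and Zhou [6] proved a Gaussian approximation when $s\log(pn)=o(n^{1/7})$. With independent predictors, it reduces the best fit to the sum of the $s$ largest marginal contributions. Gamarnik and Zadik [9] studied the best fit to noise with binary coefficients by a second moment argument. These results do not have the additive precision needed here.

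In this paper, we determine the critical penalty under the assumptions of [15]. First, we show that it is $2\log p-\log\log p+O_p(1)$ while $\log p=O(\sqrt n)$. Beyond that range, groups of predictors raise it by an explicit amount that does not depend on the covariance matrix. Second, we deduce the sharp range of consistency of $\mathrm{HBIC}_1$. Finally, we apply the result to tuning parameter selection. Section 3 gives two examples, and the proofs are in the Appendix.

## 2. Main results

### 2.1. Basic notations

We observe $n$ independent copies $(X_i,Y_i)$ from the model $Y_i=X_i^T\beta+\epsilon_i$, with $\beta\in\mathbb R^p$. Let $M_0$ be the support of $\beta$, and let $q=|M_0|$. Write $\mathrm{RSS}_M$ for the least squares residual sum of squares of a model $M$. For a deterministic penalty $a=a_n\ge0$, define
$$\mathrm{IC}_a(M)=n\log(\mathrm{RSS}_M/n)+a|M|.$$
Thus $\mathrm{HBIC}_\gamma$ has $a=2\gamma\log p$. Let $\mathcal P_n(a)$ be the probability that $M_0$ is the unique minimizer of $\mathrm{IC}_a$ over $|M|\le K$. The criterion is *consistent* if $\mathcal P_n(a)\to1$. Throughout,
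$$L=\log p,\qquad \tau=2L^2/n,\qquad m=K-q .$$
For $A\subseteq M_0^c$, put $R_A=\mathrm{RSS}_{M_0\cup A}/\mathrm{RSS}_{M_0}$.

**Definition 2.1.** The *critical penalty* is
$$\Lambda_m=\max_{A\subseteq M_0^c,\ 1\le|A|\le m}\frac{-n\log R_A}{|A|}.$$

Null quantiles of statistics of this kind are used to calibrate penalties in [18].

### 2.2. Technical conditions

All quantities may depend on $n$, except for positive constants $c_1,c_2,c_3$. We assume:

(A) $X_i\sim N(0,\Sigma)$, independently of $\epsilon_i\sim N(0,\sigma^2)$;

(B) the eigenvalues of $\Sigma$ lie in $[c_1,c_2]$;

(C) $p>n$, $K>q$ and $K\log p=o(n)$;

(D) $|\beta_j|\ge c_3\sigma$ for all $j\in M_0$.

These conditions cover Proposition 2.1 of [15] whenever the search allows overfitting, and they let $q$ diverge.

### 2.3. The critical penalty

**Proposition 2.1.** *Assume (A)–(D). If $aq=o(n)$, then $\mathcal P_n(a)=P(\Lambda_m<a)+o(1)$.*

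For $k\ge1$, define
$$a_k=2L-\log(\pi L)+\frac2k\log\Big(\frac{k^{k-2}}{k!}\,\tau^{k-1}\Big).\tag{2.1}$$

**Theorem 2.1.** *Assume (A)–(C).*

*(a) If $\tau=O(1)$, then $\Lambda_m=a_1+O_p(1)$, and $\liminf P(\Lambda_m>a_1+x)>0$ for every real $x$.*

*(b) If $\tau\to\infty$ and $m$ is fixed, then for every real $x$,*
$$P\{m(\Lambda_m-a_m)<x\}\to\exp(-e^{-x/2}).$$

*(c) If $\tau\to\infty$ and $m\to\infty$, then $\Lambda_m=a_m+o_p(1)$.*

Passing to subsequences, we obtain in all cases
$$\Lambda_m=a^*+O_p(1),\qquad a^*=2L-\log L+2\Big(1-\frac1m\Big)\log(1+\tau).\tag{2.2}$$
In the setting of Proposition 2.1, it follows that $\mathcal P_n(a)\to1$ if $a-a^*\to\infty$, and $\mathcal P_n(a)\to0$ if $a-a^*\to-\infty$. If $\tau$ or $m$ is bounded, the condition $a-a^*\to\infty$ is also necessary for consistency.

**Theorem 2.2.** *Assume (A)–(D), and let $c_*=\{\pi/(4e^2)\}^{1/3}\approx0.474$.*

*(a) If $\limsup L/n^{2/3}<c_*$, then $\mathrm{HBIC}_1$ is consistent.*

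*(b) If $\liminf L/n^{2/3}>c_*$ and $m/\log n\to\infty$, then $\mathcal P_n(2L)\to0$.*

*(c) If $m$ is fixed, then*
$$\mathcal P_n(2L)=\exp\Big\{-\frac{2^{m-1}m^{m-2}}{\pi^{m/2}\,m!}\cdot\frac{L^{(3m-4)/2}}{n^{m-1}}\Big\}+o(1).$$
*In particular, for fixed $m\ge2$, $\mathrm{HBIC}_1$ is consistent if and only if $L=o(n^{\kappa_m})$, where $\kappa_m=(2m-2)/(3m-4)$.*

**Corollary 2.1.** *Assume (A)–(C), with $\beta=0$, $m$ fixed and $L/\sqrt n\to\infty$. Let $\hat R^2=\max_{|A|=m}(1-R_A)$ be the largest squared (uncentered) multiple correlation of the response with $m$ predictors. Then*
$$P\{-n\log(1-\hat R^2)-ma_m<x\}\to\exp(-e^{-x/2}).$$

**Remark 2.1.** The origin of (2.1) can be described informally. Suppose that a set of $k$ irrelevant predictors improves the criterion while none of its proper subsets does. Its members must then share the explained variation almost equally. The curvature of the logarithm leaves a subset of size $b$ a slack proportional to $\tau b(k-b)$. These inequalities define a permutohedron, whose volume contributes $k^{k-2}\tau^{k-1}$.

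**Remark 2.2.** The failure in Theorem 2.2 is caused by estimating the variance within each model. Suppose that a strict superset of $M_0$ improves the known-variance criterion $\mathrm{RSS}_M/\sigma^2+2L|M|$. Since $-\log(1-x)\ge x+x^2/2$ and $\mathrm{RSS}_{M_0}/\sigma^2\le n+O_p(\sqrt n)$, this forces
$$\Lambda_m\ge2L+\tau\{1-o_p(1)\}-O_p(\sqrt\tau).$$
By (2.2), the probability of this event tends to zero throughout (A)–(C).

### 2.4. Consistency of tuning parameter selection

Consider any family of estimators $\hat\beta(\lambda)$, with supports $M_\lambda$ of size at most $K$ and residual sums of squares $\mathrm{RSS}_\lambda$. Let $\hat\lambda$ minimize $n\log(\mathrm{RSS}_\lambda/n)+a|M_\lambda|$.

**Corollary 2.2.** *Assume (A)–(D). Suppose that some sequence $\lambda_n$ satisfies $P(M_{\lambda_n}=M_0)\to1$ and $\mathrm{RSS}_{\lambda_n}-\mathrm{RSS}_{M_0}=O_p(\sigma^2)$. If $a-a^*\to\infty$ and $aq=o(n)$, then $P(M_{\hat\lambda}=M_0)\to1$. This applies to $\mathrm{HBIC}_1$ when $L=o(n^{2/3})$, and to $\mathrm{EBIC}_1$ without further restriction.*

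For fixed $q$, the hypotheses on $\lambda_n$ are relations (A.16) and (A.22) of [15] for the screened adaptive Elastic Net.

## 3. Examples

The following examples evaluate the asymptotic formulas and make no finite sample claim. In both, $\log p=n^\kappa$ with $0<\kappa<1$.

**Example 1.** Let $m\to\infty$ and $a=2\log p+t\log n$. By (2.2), the criterion is consistent if $t>\max(-\kappa,3\kappa-2)$. Under the opposite strict inequality, it fails with probability tending to one. Hence $t=1$, which gives $\mathrm{EBIC}_1$, is the smallest coefficient that works for every $\kappa<1$. For $\kappa>2/3$, the success probabilities of $\mathrm{EBIC}_1$ and $\mathrm{HBIC}_1$ tend to one and zero, although the ratio of their penalties tends to one.

**Example 2.** The critical exponents of $\mathrm{HBIC}_1$ are as follows.

| Extra predictors $m$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
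| $\kappa_m$ | 1 | 4/5 | 3/4 | 8/11 | 9/13 | 2/3 |

Take $\kappa=0.74$. With probability tending to one, no enlargement of $M_0$ by at most four predictors improves $\mathrm{HBIC}_1$, but some enlargement by five does.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line. The notation $o(k)$ means a quantity bounded in absolute value by $\varepsilon_nk$, with $\varepsilon_n\to0$ uniformly in $k\le m$.

**Proof of Proposition 2.1.** The model $M_0$ strictly beats all its proper supersets of size at most $K$ exactly when $\Lambda_m<a$.

If $M\not\supseteq M_0$, then $\mathrm{RSS}_M\sim\sigma_M^2\chi^2_{n-|M|}$, where $\sigma_M^2=\mathrm{var}(Y\mid X_M)\ge(1+c_1c_3^2)\sigma^2$. There are at most $(p+1)^K=e^{o(n)}$ such models. By chi-square tail bounds, with probability tending to one they all satisfy $\mathrm{RSS}_M\ge(1+c)n\sigma^2$. Also $\mathrm{RSS}_{M_0}=n\sigma^2\{1+o_p(1)\}$. Since $aq=o(n)$, with probability tending to one,
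$$\min_{M\not\supseteq M_0,\ |M|\le K}\mathrm{IC}_a(M)-\mathrm{IC}_a(M_0)\ge cn.\tag{A.1}$$
This proves the proposition. □

We now remove the true model from the problem. Condition on the errors and on the columns in $M_0$. Project the other columns onto the orthogonal complement of the latter, which has dimension $N=n-q$. Choose an orthonormal basis whose first vector $e_1$ is the normalized residual. After rescaling the columns,
$$R_A=\mathrm{dist}^2(e_1,\mathrm{span}\,Z_A),$$
where $Z$ is an $N\times(p-q)$ matrix with independent $N(0,\Omega)$ rows. Here $\Omega$ is the correlation matrix of a Schur complement of $\Sigma$, so its eigenvalues lie in $[c_1/c_2,c_2/c_1]$. In particular,
$$\max_i\sum_j\Omega_{ij}^2\le C,\qquad\max_{i\ne j}|\Omega_{ij}|\le1-c.\tag{A.2}$$
Let $g_j$ denote the first coordinate of the column $Z_j$.

In Lemmas A.1–A.5 we assume $a\sim2L$ and put
$$h=a/n,\qquad\rho=pe^{-a/2}/\sqrt{\pi L}.$$
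Then $hK\to0$, $hL\sim\tau$, $nh^2\sim2\tau$, and
$$\rho^k\,\frac{k^{k-2}}{k!}\,\tau^{k-1}=e^{-k(a-a_k)/2}.\tag{A.3}$$

Call a nonempty set $A$ *bad* if $R_A\le e^{-h|A|}$, and *minimal* if it is bad and has no bad proper subset. Let $T$ be the number of minimal sets of size at most $m$. Then
$$\{\Lambda_m<a\}=\{T=0\}.$$
Counting minimal obstructions by moments is an idea borrowed from the theory of small subgraphs of random graphs [3].

**Lemma A.1.** *Uniformly in $k=|A|\le m$,*
$$P(A\text{ is bad})=e^{o(k)}\,\frac{(kL)^{k/2-1}e^{-ak/2}}{\Gamma(k/2)}.$$
*Consequently $(p^k/k!)P(A\text{ is bad})\le(C_1\rho L/k)^k$ for a constant $C_1$. Given that $A$ is bad, $-\log R_A=hk+O_p(1/n)$.*

**Proof.** The span of $Z_A$ is a uniformly distributed $k$-dimensional subspace, so $R_A\sim\mathrm{Beta}((N-k)/2,k/2)$. The density of $-\log R_A$ is therefore
$$\frac{\Gamma(N/2)}{\Gamma((N-k)/2)\,\Gamma(k/2)}\,e^{-(N-k)t/2}(1-e^{-t})^{k/2-1}.$$
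For $t\ge hk$, its logarithmic derivative is $-(N-k)/2+O(1/h)=-(n/2)\{1+o(1)\}$. This gives the last assertion. It also shows that the tail probability is $(2/n)\{1+o(1)\}$ times the density at $hk$.

Up to factors $e^{o(k)}$, the ratio $\Gamma(N/2)/\Gamma((N-k)/2)$ equals $(n/2)^{k/2}$, and the last two factors of the density equal $e^{-ak/2}$ and $(hk)^{k/2-1}$. The formula follows because $nh/2\sim L$. The bound follows from Stirling's formula. □

Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$, with $k\ge2$. For a nonempty proper subset $B$ of size $b$, write
$$u=b/k,\qquad u(r)=u+ru(1-u).$$
Let $w\ge0$ be the smallest $r$ such that $\|\omega_B\|^2\le u(r)$ for all such $B$. Taking singletons and their complements gives $|k\omega_j^2-1|\le w$. Put $v_k=2^{k-1}\Gamma(k/2)(\pi k)^{-k/2}$.

**Lemma A.2.** *For $0<r<1$,*
$$v_kr^{k-1}\le P(w\le r)\le v_k\{r/(1-r)\}^{k-1}.$$

**Proof.** The polytope
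$$\Pi=\Big\{z\in\mathbb R^k:\ \sum_jz_j=0,\ \ \sum_{j\in B}z_j\le b(k-b)/2\text{ for all }B\Big\}$$
is a translate of the convex hull of the permutations of $(1,\dots,k)$. Its projection onto $k-1$ coordinates has volume $k^{k-2}$, the number of labelled trees on $k$ vertices. Both facts are classical; see [12, Section 2].

The event $w\le r$ says that $(\omega_j^2)_j$ lies in $k^{-1}\mathbf 1+2rk^{-2}\Pi$. This set has projected volume $(2r)^{k-1}k^{-k}$. The vector $(\omega_j^2)_j$ has the Dirichlet density $\Gamma(k/2)\pi^{-k/2}\prod_js_j^{-1/2}$. On our set the product is at least $k^{k/2}$, by the arithmetic–geometric mean inequality, and at most $k^{k/2}(1-r)^{-k/2}$. Finally, $k/2\le k-1$. □

By Lemma A.1,
$$\frac{p^k}{k!}\,P(A\text{ is bad})\,v_kr^{k-1}=e^{o(k)}\rho^k\,\frac{k^{k-2}}{k!}\Big(\frac{2Lr}{k}\Big)^{k-1}.\tag{A.4}$$
We will also use
$$\frac{1-e^{-hb}}{1-e^{-hk}}=u+\frac{hk}2\{1+O(hk)\}\,u(1-u).\tag{A.5}$$
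To see this, view the left side minus $u$ as a function of $u\in[0,1]$. It vanishes at both ends and has second derivative $-hk\{1+O(hk)\}$.

The next lemma controls the share of the fit that a subset achieves, however large the total fit is.

**Lemma A.3.** *Let $G$ be an $N\times k$ standard Gaussian matrix with first row $g^T$, where $2\le k\le m$. Let $E\subset\mathbb R^k$ be a fixed subspace of dimension $1\le b<k$, with projection $P_E$. Define*
$$\omega=\frac g{\|g\|},\quad s=\|P_E\omega\|^2,\quad R=\mathrm{dist}^2(e_1,G\mathbb R^k),\quad\psi=\frac{1-\mathrm{dist}^2(e_1,GE)}{1-R}.$$
*Then $R=U/(U+\|g\|^2)$, where $U\sim\chi^2_{N-k}$ is independent of $g$. Hence $R$, $\omega$ and $H=U+\|g\|^2\sim\chi^2_N$ are independent. For $0\le r<r'\le1/2$ and $d=r'-r$,*
$$P\{\psi\le u(r)\mid R,\omega\}\le Ce^{-cnd^2/k}\quad\text{when }s\ge u(r'),$$
$$P\{\psi\ge u(r')\mid R,\omega\}\le Ce^{-cnd^2/k}\quad\text{when }s\le u(r).$$

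**Proof.** Let $G_0$ be $G$ without its first row, and condition on $g$. For any subspace $F$ of $\mathbb R^k$,
$$\frac1{\mathrm{dist}^2(e_1,GF)}-1=\max_{x\in F\setminus\{0\}}\frac{(g^Tx)^2}{\|G_0x\|^2}.\tag{A.6}$$
For $F=\mathbb R^k$ the right side is $\|g\|^2/U$, where $U=\mathrm{dist}^2(G_0\omega,G_0\omega^\perp)\sim\chi^2_{N-k}$. This proves the first assertion, which also holds for $k=1$.

Put $E_0=E\cap\omega^\perp$ and $z=P_E\omega/\sqrt s$. Then $z=\sqrt s\,\omega+\sqrt{1-s}\,f$ for a unit vector $f$ orthogonal to $\omega$ and to $E_0$. For $F=E$, the right side of (A.6) is $s\|g\|^2/\mathrm{dist}^2(G_0z,G_0E_0)$.

Take an orthonormal basis of $\mathbb R^k$ that starts with a basis of $E_0$, continues with $f$, and ends with $\omega$. Gram–Schmidt orthogonalization of its image under $G_0$ gives
$$\mathrm{dist}^2(G_0z,G_0E_0)=\big\{\sqrt{(1-s)V}+\sqrt s\,\zeta\big\}^2+sW+sU.$$
Here $V\sim\chi^2_{N-b}$, $\zeta\sim N(0,1)$, $W\sim\chi^2_{k-b-1}$ and $U$ are independent of each other and of $g$. With the decreasing function $t(x)=\sqrt{(1-x)/x}$, substitution yields the exact identity
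$$t(\psi)^2=\frac{\{t(s)\sqrt V+\zeta\}^2+W}{H},$$
in which $(V,\zeta,W,H)$ is independent of $(R,\omega)$. By the triangle inequality,
$$\big|t(\psi)-t(s)\sqrt{V/H}\big|\le\sqrt{(\zeta^2+W)/H}.\tag{A.7}$$

For $r\in[0,1/2]$, the function
$$t(u(r))^2=\frac{(1-u)(1-ru)}{u\{1+r(1-u)\}}$$
is at least $(1-u)/3$ and has logarithmic derivative at most $-2/3$. Hence $t(u(r))\ge e^{d/3}t(u(r'))$.

We may assume that $nd^2/k$ exceeds a large constant, since otherwise the bounds are trivial. Then $b/N$ is at most a small multiple of $d$. By chi-square tail bounds, outside an event of probability at most $Ce^{-cnd^2/k}$,
$$\big|\sqrt{V/H}-1\big|\le\frac d{20},\qquad\frac{\zeta^2+W}H\le\Big(\frac d{20}\Big)^2\,\frac{k-b}{3k}.$$
Assume these two inequalities. If $s\ge u(r')$, then (A.7) gives $t(\psi)\le(1+d/10)\,t(u(r'))<t(u(r))$. If $s\le u(r)$, it gives $t(\psi)\ge(1-d/10)\,t(u(r))>t(u(r'))$. Both bounds follow. □

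**Lemma A.4.** *If $C_1\rho\le1/2$ or $m=1$, then*
$$ET\le o(1)+\sum_{k=1}^me^{o(k)}\rho^k\,\frac{k^{k-2}}{k!}\,(\tau+C\sqrt\tau+1)^{k-1}.$$

**Proof.** Lemma A.1 handles singletons. It also shows that sets of size $k>L$ contribute at most $\sum_{k>L}2^{-k}=o(1)$.

Let $2\le k\le\min(L,m)$. By (A.2), each $i$ has at most $CL^6$ indices $j$ with $|\Omega_{ij}|>L^{-3}$. So at most $(p^k/k!)\,Ck^2L^6/p$ sets of size $k$ contain such a pair. Since $(C_1\rho L/k)^k\le e^{C_1\rho L}\le\sqrt p$, these sets contribute $O(L^9/\sqrt p)=o(1)$ in total.

For any remaining set $A$, write $Z_A=G\Omega_A^{1/2}$ and define $\omega$ and $w$ from $G$. A subset $B$ corresponds to the subspace $E=\Omega_A^{1/2}\mathbb R^B$ in Lemma A.3, with $\psi=(1-R_B)/(1-R_A)$. Since $\|\Omega_A^{1/2}-I\|\le kL^{-3}$, we have $\big|s-\|\omega_B\|^2\big|\le CkL^{-3}$.

Given $\omega$, choose $B$ with $\|\omega_B\|^2=u(w)$. Because $u(1-u)\ge1/(2k)$ and $k\le L$, this subset has $s\ge u(w-CkL^{-2})$. On the other hand, if $A$ is minimal, then $\psi$ is less than the left side of (A.5). Set
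$$r_0=\frac{hk}2(1+Chk)+CkL^{-2}=o(1).$$
Let $\xi\ge0$ be independent of $w$, with $P(\xi\ge x)=\min(1,Ce^{-cnx^2/k})$. Lemma A.3 gives
$$P(A\text{ is minimal}\mid A\text{ is bad})\le P\{\min(w,1/4)\le r_0+\xi\}.$$
For every $x\ge0$,
$$P\{\min(w,1/4)\le r_0+x\}\le v_k\{r_0/(1-r_0)+Cx\}^{k-1}.$$
If $r_0+x<1/4$, this follows from Lemma A.2. Otherwise $x\ge1/5$, and the right side exceeds one for large $C$, because $v_k\ge c^{k-1}$.

Now $(E\xi^{k-1})^{1/(k-1)}\le Ck/\sqrt n$. By Minkowski's inequality,
$$P(A\text{ is minimal}\mid A\text{ is bad})\le v_k\{r_0/(1-r_0)+Ck/\sqrt n\}^{k-1}.$$
An application of (A.4) completes the proof. □

**Lemma A.5.** *Let $\tau\to\infty$, $1\le k\le\min(m,\log^2n)$ and $a=a_k+O(1)$. Fix $\eta\in(0,1/2)$. There is an integer-valued variable $0\le S\le T$ whose mean $\mu$ satisfies*
$$\mu\ge e^{o(k)}(1-2\eta)^{k-1}e^{-k(a-a_k)/2},\qquad ES(S-1)=\{1+o(1)\}\mu^2+o(\mu).$$
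*If $k$ is fixed, then $ES(S-1)\cdots(S-j+1)=\mu^j+o(1)$ for every fixed $j$.*

**Proof.** For $|A|=k$, let $\mathcal E_A$ be the event that

(i) $A$ is bad;

(ii) $R_B\ge\exp\{-hb+\eta h^2b(k-b)/4\}$ for every nonempty proper $B\subset A$, where $b=|B|$;

(iii) $|g_l^2/a-1|\le2hk$ and $\|Z_l\|\le n$ for every $l\in A$.

On this event $A$ is minimal. Let $P_0$ denote probability when $\Omega=I$.

*Step 1: the first moment.* Under $P_0$, condition on the independent events (i) and $w\le(1-2\eta)hk/2$, taking $w=0$ if $k=1$. By Lemma A.3,
$$\frac{1-R_B}{1-R_A}\le u\big((1-\eta)hk/2\big)\quad\text{for all nonempty proper }B,$$
except with conditional probability at most $C2^ke^{-c\eta^2\tau k}=o(1)$. By Lemma A.1, $1-R_A=1-e^{-hk}+o_p(h^2)$. Together with (A.5), these facts give $R_B\ge e^{-hb}+\eta h^2b(k-b)/3$ for all $B$, with conditional probability tending to one. Since $hk\to0$, this implies (ii).

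Next,
$$\frac{g_l^2}a=\frac Hn\cdot\frac{1-R_A}{hk}\cdot k\omega_l^2 .$$
Here $q=o(\sqrt n)$, so the first factor is $1+O_p(n^{-1/2})=1+o_p(h)$. Each of the other two is within $\{1/2+o_p(1)\}hk$ of one. This gives the first part of (iii). The norm bounds fail with unconditional probability at most $ke^{-cn^2}$, which is negligible beside the probability $e^{-O(kL)}$ of the conditioning events. By Lemma A.2, (A.3) and (A.4),
$$\mu_0:=\frac{p^k}{k!}P_0(\mathcal E_A)\ge e^{o(k)}(1-2\eta)^{k-1}e^{-k(a-a_k)/2}.\tag{A.8}$$

*Step 2: completing a subset.* Let $B\subset A$ have size $1\le b<k$, and put $i=k-b$. We claim that, for every value of $Z_B$,
$$\frac{p^i}{i!}P_0(\mathcal E_A\mid Z_B)\le C^k\tau e^{-\eta\tau k/10}=o(2^{-k}).\tag{A.9}$$
We may assume that $B$ satisfies (ii). Write $e_1=\sqrt{R_B}\,y+\sqrt{1-R_B}\,y'$, where $y\perp\mathrm{span}\,Z_B$ and $y'\in\mathrm{span}\,Z_B$ are unit vectors. Let $\tilde g=(y^TZ_l)_{l\in A\setminus B}$.

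Apply the first assertion of Lemma A.3 in the orthogonal complement of $\mathrm{span}\,Z_B$. It gives $R_A/R_B=U/(U+\|\tilde g\|^2)$ with $U\sim\chi^2_{N-k}$. The variables $U$, $\tilde g$ and $(y'^TZ_l)_{l\in A\setminus B}$ are independent. Given the last of them, (iii) confines $\tilde g$ to a set of volume at most $(Chk\sqrt L)^i$.

By (i) and (ii), $R_A/R_B\le x:=\exp(-hi-\eta h^2bi/4)$. Markov's inequality, applied to $\exp\{-(1/x-1)U/2\}$, gives
$$P(R_A/R_B\le x\mid\tilde g)\le e^{\|\tilde g\|^2/2}x^{(N-k)/2}.$$
The density of $\tilde g$ is at most $e^{-\|\tilde g\|^2/2}$. Therefore
$$P_0(\mathcal E_A\mid Z_B)\le(Chk\sqrt L)^ix^{(N-k)/2}\le\big(Chk\sqrt L\,e^{-a/2}\big)^ie^{-\eta\tau bi/5}.$$
So the left side of (A.9) is at most $(C\rho\tau k)^ie^{-\eta\tau bi/5}/i!$. By (A.3), $\rho\tau\le C\tau^{1/k}$. The claim follows from $k^i/i!\le e^k$ and $bi\ge k/2$.

*Step 3: correlated columns.* Call distinct indices *adjacent* if their correlation exceeds $n^{-4}$ in absolute value. By (A.2), each index has at most $Cn^8$ neighbours, whereas $p\ge e^{\sqrt n}$. Call a $k$-set *admissible* if no two of its members are adjacent or have a common neighbour. Let $S$ count the admissible sets $A$ for which $\mathcal E_A$ occurs.

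Let $J$ be a union of a bounded number of admissible sets, and let $\mathcal F$ be the intersection of their events. For an admissible $A$, let $B$ consist of the members of $A$ that lie in $J$ or are adjacent to a member of $J$. We say that $A$ *touches* $J$ if $B\ne\emptyset$.

In $\Omega_{J\cup A}$, replace by zero all off-diagonal entries involving $A\setminus B$. Each is at most $n^{-4}$ in absolute value, and both matrices have eigenvalues bounded away from zero. On $\mathcal F\cap\mathcal E_A$ all columns involved have norm at most $n$, so the log-density changes by $O(k^2n^{-2})=o(1)$. Thus, up to a uniform factor $1+o(1)$, we may compute $P(\mathcal F\cap\mathcal E_A)$ as if $Z_{A\setminus B}$ were standard Gaussian and independent of $Z_{J\cup B}$. This gives the following bounds on sums of $P(\mathcal E_A\mid\mathcal F)$ over admissible $A$.

1. There are $\{1+o(1)\}p^k/k!$ sets with $B=\emptyset$, and they contribute $\{1+o(1)\}\mu_0$. Taking $J=\emptyset$ shows that $\mu\sim\mu_0$.

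2. There are at most $(Ckn^8)^k=p^{o(1)}$ possible nonempty sets $B$. By (A.9), or trivially when $B=A$, each contributes at most $2$.

3. Suppose that $J$ is a single admissible set. By (A.9), the sets $A\ne J$ with $\emptyset\ne B\subseteq J$ contribute $o(1)$.

4. Suppose that $J$ is a single admissible set and $B$ contains an index $l\notin J$. Then $l$ has exactly one neighbour in $J$. Given $Z_J$ in $\mathcal E_J$, the variable $g_l$ is normal with variance at most one. By (A.2) and (iii), its mean is at most $\{1-c+o(1)\}\sqrt a$ in absolute value. So (iii) holds for $l$ with conditional probability at most $p^{-c}$. By the count in item 2, all such sets $A$ contribute at most $p^{-c+o(1)}$.

Items 1, 3 and 4, with (A.8), prove the assertions on the first two moments.

Now fix $k$ and $j$. Lemma A.4, with $m$ replaced by $k$, shows that $\mu=O(1)$. The $j$th factorial moment is a sum over ordered tuples of distinct admissible sets. By item 1, tuples in which no two sets touch contribute $\mu^j+o(1)$.

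If the union of a tuple contains two adjacent indices, reorder the tuple so that they lie in its first two sets. Items 1, 2 and 4 then bound the total contribution of these tuples by $p^{-c+o(1)}$. In every remaining tuple two sets intersect, and we put them first. Item 3 supplies a factor $o(1)$. For each later set we have $B\subseteq J$, which leaves $O(1)$ choices of $B$ and gives a factor $O(1)$. These tuples therefore contribute $o(1)$ as well. □

**Proof of Theorem 2.1.** (a) Take $a=a_1+x$, so that $\rho=e^{-x/2}$. For large fixed $x$, Lemma A.4 gives
$$\limsup P(\Lambda_m\ge a_1+x)\le\sum_{k\ge1}(Ce^{-x/2})^k,$$
which tends to zero as $x\to\infty$.

For the lower bound, let $D$ count the indices $j$ with $g_j^2\ge a_1+x$. Then $ED\to e^{-x/2}$. For an even function $f$, the Hermite expansion gives $\mathrm{cov}\{f(g_i),f(g_j)\}\le\Omega_{ij}^2\,\mathrm{var}f(g_i)$. So (A.2) yields $\mathrm{var}\,D\le C\,ED$, and hence $P(D>0)\ge ED/(ED+C)$. The limit of this bound is positive for every $x$, and tends to one as $x\to-\infty$.

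For the index $j$ maximizing $g_j^2$, we have $\Lambda_m\ge n\log(1+g_j^2/U)$, where $U\sim\chi^2_{N-1}$ is independent of all the $g_i$. Since $L=O(\sqrt n)$, this is at least $g_j^2-O_p(1)$. Thus $\Lambda_m\ge a_1-O_p(1)$. Finally, $P(U\le n)\ge1/2$. On $\{D>0,\ U\le n\}$ we have $\Lambda_m\ge a_1+x-C$ for large $n$, with $C$ independent of $x$. This proves the last assertion of (a).

(b) Take $a=a_m+x/m$. By (A.3), $\rho\asymp\tau^{1/m-1}$, so Lemma A.4 applies. Its terms with $k<m$ are $O(\tau^{k/m-1})=o(1)$. Hence $\limsup ET\le e^{-x/2}$.

Apply Lemma A.5 with $k=m$. The method of factorial moments, used along subsequences, gives $P(S=0)=e^{-\mu}+o(1)$. Moreover,
$$(1-2\eta)^{m-1}e^{-x/2}-o(1)\le\mu\le ET,\qquad P(S\ne T)\le ET-\mu.$$
Letting $n\to\infty$ and then $\eta\to0$ gives $P(T=0)\to\exp(-e^{-x/2})$.

(c) Fix $\varepsilon>0$ and take $a=a_m+\varepsilon$. By (A.3) and Stirling's formula, $e\rho\tau=\tau^{1/m}e^{-\varepsilon/2+o(1)}$. In particular $\rho\to0$. Since $k^{k-2}/k!\le e^k$, Lemma A.4 gives
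$$ET\le o(1)+\sum_{k=1}^m\tau^{k/m-1}e^{-k\varepsilon/3}.$$
This tends to zero by dominated convergence.

Conversely, let $k=\min(m,\lfloor\log^2n\rfloor)$. Since $k\to\infty$ and $\log\tau=O(\log n)$, we have $a_k=a_m+o(1)$. Take $a=a_k-\varepsilon$, and choose $\eta$ with $(1-2\eta)e^{\varepsilon/2}>1$. Lemma A.5 gives $\mu\to\infty$ and $\mathrm{var}\,S=o(\mu^2)$. By Chebyshev's inequality, $P(\Lambda_m\ge a)\ge P(S>0)\to1$. □

**Proof of Theorem 2.2.** By Proposition 2.1, it suffices to study $P(\Lambda_m<2L)$. Passing to subsequences, we may assume that one of the three cases of Theorem 2.1 holds.

If $\tau=O(1)$, then $2L-a_1\to\infty$ and the probability tends to one. This agrees with (a) and (c), and it cannot occur under (b).

Let $\tau\to\infty$. Formula (2.1) can be rewritten as
$$a_m-2L=3\log\frac L{c_*n^{2/3}}-\frac2m\log\tau-\delta_m,\qquad\delta_m=2-\frac2m\log\frac{m^{m-2}}{m!}.$$
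Here $\delta_m\ge0$, and $\delta_m\to0$ as $m\to\infty$. Under (a), the right side tends to $-\infty$ if $m$ is fixed, and stays below a negative constant if $m\to\infty$. Under (b), it stays above a positive constant. Both parts now follow from Theorem 2.1.

For fixed $m$, the convergence in Theorem 2.1(b) is uniform in $x$. Part (c) follows by evaluating (A.3) at $a=2L$, where $\rho=(\pi L)^{-1/2}$. □

**Proof of Corollary 2.1.** For $m\ge2$ we have $a_m-a_{m-1}\to\infty$, so Theorem 2.1(b) gives $P(\Lambda_m>\Lambda_{m-1})\to1$. On this event $m\Lambda_m=-n\log(1-\hat R^2)$. For $m=1$ this identity always holds. The result follows from Theorem 2.1(b). □

**Proof of Corollary 2.2.** The criterion at $\lambda_n$ equals $\mathrm{IC}_a(M_0)+O_p(1)$. At any $\lambda$ it is at least $\mathrm{IC}_a(M_\lambda)$. By (A.1) and Definition 2.1, with probability tending to one, every $M_\lambda\ne M_0$ satisfies
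$$\mathrm{IC}_a(M_\lambda)-\mathrm{IC}_a(M_0)\ge\min(cn,\ a-\Lambda_m).$$
By (2.2), the right side diverges in probability, which proves the first assertion.

For $\mathrm{HBIC}_1$ we have $a-a^*\ge\log\{L/(1+\tau)^2\}$, which diverges when $L=o(n^{2/3})$. For $\mathrm{EBIC}_1$ we have $a-a^*\ge\log\{nL/(1+\tau)^2\}$, which diverges because $L=o(n)$. In both cases $aq=o(n)$ by (C). □
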